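\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\DeclareMathOperator{\PM}{PM}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\NC}{\mathsf{NC}}
\newcommand{\RNC}{\mathsf{RNC}}

\title{Parallel sampling of random fields in polylogarithmic time:\\
Planar perfect matchings, planar spin glasses,\\
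and ferromagnets on every graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Factorized parallel decoding, as used in masked diffusion, is limited by the
dependence among the positions it generates together. We ask whether strongly
dependent random fields need polynomially many sequential rounds at all, and
show that two classical families do not. First, a random perfect matching of
any weighted planar graph, bipartite or not, can be sampled in polylogarithmic
parallel time with quasi-polynomially many processors. The same holds for
zero-field planar spin glasses. This follows from a reduction valid for every
graph on $n$ vertices: polynomial-factor estimates of $n+1$ fixed partition
functions are all that the sampler needs. Second, the ferromagnetic Ising model
can be sampled, and its partition function approximated, in $\RNC$ on every
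graph and at every temperature, including zero field. The proofs combine an
entropy contraction for exchanging alternating paths between two matchings with
a recursive decomposition of a positive-temperature blossom tree.
\end{abstract}

\section{Introduction}\label{sec:introduction}

We study the number of sequential rounds needed to generate a whole random
field. The fields are given explicitly and may be critical, ordered, or
frustrated. No decay of correlations is assumed. The starting point is the
one-step model of \citet{li2026}, in which unmasking the $K$ most confident of
$n$ positions has vanishing dependence cost for $K=n^{\alpha}$, $\alpha<1/2$,
and non-vanishing cost for $K\asymp\sqrt n$. That threshold suggests a question
about the entire generation process:

\begin{quote}
Is a polynomial number of rounds forced by the dependence in the field, or only
by the way in which positions are generated?
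\end{quote}

A decoder that draws a block $S$ from its exact conditional marginals $P_i$, in
place of their joint law $P_S$, pays the total correlation
$\KL(P_S\,\|\,\bigotimes_{i\in S}P_i)$. \citet{wen2026} study the number of
steps that this cost forces. Drafting and verifying removes the error, and
samples any law on $n$ bits in $\widetilde O(\sqrt n)$ rounds of marginal
queries \citep{agr2024,abc2025}. Polylogarithmic time has required more
structure. We consider two standard test cases.

The first is the dimer model. \citet{mvv1987} showed how to find a perfect
matching in parallel and asked whether one can also sample it. For planar graphs
counting is in $\NC$, so the question is whether the passage from counting to
sampling is inherently sequential. Other determinantal families, such as
arborescences and Eulerian tours, have polylogarithmic samplers
\citep{ahss2021,ahl2023}. Bipartite planar dimers correspond to arborescences
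\citep{ks2004}, but this correspondence does not cover odd faces. For general
planar graphs the published bounds known to us are $\widetilde O(n^{1/3})$
\citep{agr2024} and $\widetilde O(n^{1/4})$ \citep{abc2025}. Sequential
polynomial-time approximation is known for bipartite graphs \citep{jsv2004} and,
recently, for all graphs \citep{openai2026,liumeng2026}.

The second is the ferromagnetic Ising model. It has polynomial-time algorithms
on every graph and at every temperature \citep{js1993,rw1999,fgz2026}. The
parallel algorithms known to us assume either weak interactions
\citep{liuyin2022} or external fields bounded away from zero
\citep{clyz2025,harris2026}.

For a graph $G=(V,E)$ with positive edge weights, write
$w(M)=\prod_{e\in M}w_e$, and let $\PM(G)$ be the total weight of its perfect
matchings. The dimer law is $\pi_G(M)=w(M)/\PM(G)$. We reach it through the
monomer--dimer laws
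\begin{equation}\label{eq:md}
  \mu_\lambda(M)\propto w(M)\,\lambda^{|V|-2|M|},
  \qquad M\text{ any matching},
\end{equation}
in which each unmatched vertex, or \emph{hole}, has fugacity $\lambda>0$. We
call lowering $\lambda$ \emph{cooling}. Throughout, $N$ is the bit length of the
input, $\eps\in(0,1/2)$, and the \emph{error} of a sampler is its total variation
distance from the target.

\begin{table}[t]
\centering
\caption{Objects used by the samplers.}
\begin{tabularx}{\textwidth}{@{}p{0.17\textwidth}XX@{}}
\toprule
Object & Definition & Role \\
\midrule
$\mu_\lambda$ & Matchings with hole fugacity $\lambda$ &
Joins an easy law to $\pi_G$. \\
Exchange & Resampling a matching given its union with another &
Contracts relative entropy and drives cooling. \\
$f(v)$ & $\sum_{u\ne v}\PM(G-u-v)$ &
With $\PM(G)$, the only counting information used. \\
Tree instance & Complete graph whose weights decay along a tree &
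Records the blossoms and supports a recursion. \\
\bottomrule
\end{tabularx}
\end{table}

\begin{theorem}[First main result, readable form]
A perfect matching of any weighted planar graph can be sampled with error $\eps$
in time $\log^{O(1)}(N/\eps)$ on $\exp(\log^{O(1)}(N/\eps))$ processors. The
same holds for every graph, planar or not, once $\PM(G)$ and the numbers $f(v)$
are known within polynomial factors. The precise statements are
Theorem~\ref{thm:dimer} and Corollary~\ref{cor:planar}.
\end{theorem}

Thus planar dimer sampling lies in quasi-$\RNC$. We do not obtain polynomially
many processors for this problem. For ferromagnets we do.

\begin{theorem}[Second main result, readable form]
On every graph and at every temperature, the ferromagnetic Ising model with
nonnegative fields, possibly zero, can be sampled with error $\eps$ in time
$O(\log^2(N/\eps))$ on $(N/\eps)^{O(1)}$ processors. Its partition function can
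be approximated within $1\pm\eps$ with the same resources. The precise statement
is Theorem~\ref{thm:ising}.
\end{theorem}

\paragraph{Contributions.}
\begin{enumerate}
\item We reduce sampling perfect matchings to one nonadaptive batch of crude
counts, in polylogarithmic time and on arbitrary graphs. The ratio of
near-perfect to perfect matchings may be exponential.
\item We deduce polylogarithmic-time samplers for all planar dimer models and
all zero-field planar spin glasses.
\item We place sampling and approximate counting for the ferromagnetic Ising
model in $\RNC$, with no condition on degree or temperature.
\end{enumerate}

Section~\ref{sec:model} sets up the model and states the first main theorem,
whose consequences are in Section~\ref{sec:consequences}.
Section~\ref{sec:contraction} states the auxiliary contraction theorem and
derives the cooling procedure. Section~\ref{sec:ising} proves the second main
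theorem. The remaining proofs are in Appendices~\ref{app:dimer}
and~\ref{app:contraction}.

\section{The dimer model and the first main theorem}\label{sec:model}

\subsection{Parallel model and rejection}

Algorithms run on a randomized CRCW PRAM, and weights are rational. A biased
coin is simulated with error $2^{-k}$ from $k$ fair bits. We use two elementary
facts about errors. Replacing independent exact input samples by approximate
ones increases the output error by at most the sum of their errors. Next,
suppose a trial accepts with probability at least $1/3$ and has the target law
when it accepts. Running $k$ trials in parallel and keeping the first accepted
one gives error at most $(2/3)^k$. We call this a \emph{rejection step}.

\subsection{Monomer--dimer estimates}

For $U\subseteq V$, let $Z_\lambda(U)$ be the normalizing constant in
\eqref{eq:md} for the subgraph induced on $U$. Non-edges have weight zero.
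Replacing every $w_{uv}$ by $s_uw_{uv}s_v$, where $s_v>0$, is a \emph{vertex
rescaling}. It does not change $\pi_G$.

\begin{lemma}[Deleting one vertex]\label{lem:ratio}
For $v\in U$, put $r_\lambda(U,v)=Z_\lambda(U-v)/Z_\lambda(U)$. Then
$r_\lambda(U,v)\le1/\lambda$, and for $0<a\le b$,
\[
  a/b\le r_b(U,v)/r_a(U,v)\le b/a.
\]
\end{lemma}

\begin{proof}
Splitting according to the partner of $v$ gives the recursion of
\citet{hl1972},
\[
  1/r_\lambda(U,v)=\lambda+\sum_{u\in U-v}w_{uv}\,r_\lambda(U-v,u).
\]
The first claim is immediate. By induction on $|U|$, each term on the right
changes by a factor in $[a/b,b/a]$ when $\lambda$ goes from $a$ to $b$.
\end{proof}

\begin{lemma}[Restoring light edges]\label{lem:light}
Let $F\subseteq E$ satisfy $\sum_{e\in F}w_e\le\lambda^2/2$. One rejection step
turns samples from $\mu_\lambda$ on $(V,E\setminus F)$ into a sample from
$\mu_\lambda$ on $G$.
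\end{lemma}

\begin{proof}
Add each $e\in F$ independently with probability $w_e/(\lambda^2+w_e)$, and
accept if the result is a matching. An accepted matching $M$ has probability
proportional to $\prod_{e\in M}(w_e/\lambda^2)$. With probability at least $1/2$
nothing is added, and the trial accepts.
\end{proof}

\subsection{Parity gadgets}

A \emph{parity path} for terminals $1,\ldots,k$ is a path $z_1,\ldots,z_q$ with
unit edge weights, where $q\in\{2k,2k+1\}$, together with \emph{attachment
edges} from terminal $i$ to $z_{2i-1}$ and $z_{2i}$.

\begin{lemma}[Parity path]\label{lem:path}
Delete any set of path vertices, and fix a set $S$ of terminals. At most one
matching of the gadget covers exactly $S$ and the surviving path vertices. If
nothing is deleted, there is one precisely when $|S|\equiv q\pmod2$.
\end{lemma}

\begin{proof}
Mark a path vertex if it is deleted or matched to a terminal. The unmarked
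vertices can be matched along the path, and then uniquely, exactly when all
their runs have even length. This means that the $j$th mark has index congruent
to $j$, and that the number of marks is congruent to $q$, modulo $2$. Scan from
left to right. The choice of each terminal in $S$ is forced, by a deletion or by
this parity rule. Without deletions the forced choice is always available.
\end{proof}

The next construction is a variant of that of \citet{fisher1966}. Let $H$ be a
multigraph with positive edge weights $x_e$. Form a graph $\Gamma(H)$ with one
terminal for each half-edge, and join the two terminals of each edge with weight
$1$. For a vertex of degree $k$, add a parity path with $q=2k$ on its $k$
terminals. The attachment edges have weight $x_e$ at one terminal of $e$ and
weight $1$ at the other.

In a perfect matching of $\Gamma(H)$, the terminals of $e$ are either matched
together or both matched into paths. Let $F$ be the set of edges of the second
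kind. By Lemma~\ref{lem:path}, this is a bijection
\begin{equation}\label{eq:bijection}
  \{\text{perfect matchings of }\Gamma(H)\}
  \longleftrightarrow
  \{F\subseteq E(H):\partial F=\emptyset\},
\end{equation}
where $\partial F$ is the set of vertices of odd degree in $F$. The matching has
weight $x^F=\prod_{e\in F}x_e$. If $H$ is a plane graph and the terminals at
each vertex are listed in cyclic order, then $\Gamma(H)$ is planar.

\begin{theorem}[First main theorem: parallel reduction to crude counting]
\label{thm:dimer}
Let $G$ be any weighted graph with $\PM(G)>0$. Suppose the input includes an
integer $A\ge1$ and estimates, each correct within a factor $A$, of $\PM(G)$ and
of
\[
  f(v)=\sum_{u\ne v}\PM(G-u-v),\qquad v\in V.
\]
Put $\ell=2+\lceil\log_2(NA/\eps)\rceil$. Then $\pi_G$ can be sampled with error
$\eps$ in time $\ell^{O(1)}$ on $\exp(O(\ell^2\log\ell))$ processors.
\end{theorem}

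Section~\ref{sec:contraction} outlines the proof, and Appendix~\ref{app:dimer}
carries it out.

\section{Consequences for planar and general graphs}\label{sec:consequences}

\begin{corollary}[Planar dimers and spin glasses]\label{cor:planar}
Let $\ell=2+\lceil\log_2(N/\eps)\rceil$. Each of the following laws can be
sampled with error $\eps$ in time $\ell^{O(1)}$ on $\exp(O(\ell^2\log\ell))$
processors:
\begin{enumerate}
\item the law $\pi_G$, for any weighted planar graph with a perfect matching;
\item the law $P(\sigma)\propto\exp(\sum_{uv}J_{uv}\sigma_u\sigma_v)$ on
$\{\pm1\}^V$, for any planar graph and couplings of either sign, given as the
positive rationals $e^{-2J_{uv}}$.
\end{enumerate}
\end{corollary}

\begin{proof}
A planar graph has an orientation whose weighted skew adjacency matrix has
determinant $\PM(G)^2$ \citep{kasteleyn1967}. A planar embedding, this
orientation, and the determinant can be computed in $\NC$
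\citep{csanky1976,vazirani1989}. Apply this in parallel to $G$ and to all the
planar graphs $G-u-v$, and use Theorem~\ref{thm:dimer} with $A=2$.

For the second law, treat each connected component separately. The edges with
$\sigma_u\ne\sigma_v$ form an even subgraph $F$ of the planar dual $H$, and $F$
determines $\sigma$ up to a global sign. Its law is proportional to $x^F$ with
$x_e=e^{-2J_e}$. Sample $F$ by \eqref{eq:bijection} and the first part. Then
choose one spin uniformly and recover the others along a spanning tree.
\end{proof}

Part 2 may be compared with the exact autoregressive sampler of \citet{liu2026},
which generates spins one at a time. On general graphs, all the sequential work
can be moved into a preprocessing stage that is run once.

\begin{corollary}[Every graph, after preprocessing]
For any unweighted simple graph with $n$ vertices and a perfect matching, a
randomized polynomial-time computation produces $n+1$ numbers. With probability
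at least $1-2^{-n}$, these allow each later uniform perfect matching to be
sampled with the resources of Corollary~\ref{cor:planar}.
\end{corollary}

\begin{proof}
\citet{openai2026} estimates the number of perfect matchings of any simple graph
within relative error $\gamma$, with failure probability $\delta$, in time
polynomial in the input length, $1/\gamma$, and $\log(1/\delta)$. Apply this to
$G$ and all $G-u-v$, with $\gamma=1/2$ and $\delta=2^{-n}/n^2$.
\end{proof}

\section{Auxiliary entropy contraction and proof roadmap}\label{sec:contraction}

Fix $\rho=1001/1000$. For matchings $X,Y$, let $W=X+Y$ be their union as a
multigraph. Its nontrivial components are doubled edges, paths, and even cycles.
Each path or cycle splits into two alternating halves, one of which may be
empty.

\begin{definition}[Exchange]
For fugacities $a\le b$, the \emph{exchange} of $(X,Y)$ keeps every doubled edge
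of $W$. Independently in each path and cycle, it keeps one alternating half $Q$,
chosen with probability proportional to $(b/a)^{2|Q|}$.
\end{definition}

Under $\mu_a\otimes\mu_b$, a pair $(X,Y)$ with a given union has probability
proportional to $(b/a)^{2|X|}$. So the exchange samples from the conditional law
of $X$ given $W$. On $n$ vertices it takes time $O(\log n)$ by pointer jumping.

\begin{theorem}[Auxiliary contraction theorem]\label{thm:contraction}
Let $G$ be any weighted graph and let $0<a\le b\le\rho a$. If the pair $(X,Y)$
has law $\Pi$ and its exchange has law $\nu$, then
\[
  \KL(\nu\,\|\,\mu_a)\le\tfrac56\,\KL(\Pi\,\|\,\mu_a\otimes\mu_b).
\]
\end{theorem}

The proof is in Appendix~\ref{app:contraction}. The ratio $\rho$ does not depend
on the graph, so $\mu_a$ and $\mu_b$ may be almost mutually singular.

\begin{corollary}[Parallel cooling]\label{cor:cooling}
Let $\lambda>0$ and $0<\delta<1$, let $L\ge1$ be an integer, and put
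\[
  D=1+\sum_e\log(1+w_e/\lambda^2).
\]
Let $t\ge12(L\log10+\log(D/\delta^2))$ be an integer. There is a binary tree of
exchanges, of height at most $t$ and with at most
$\min\{2^{t+1},(t+1)^{L+1}\}$ nodes, whose root samples $\mu_\lambda$ with error
$\delta$. Each leaf holds the empty matching or an independent sample from
$\mu_{\rho^L\lambda}$.
\end{corollary}

\begin{proof}
Put $\lambda_j=\rho^{L-j}\lambda$. Let $X(0,s)$ have law $\mu_{\lambda_0}$, and
let $X(j,0)$ be empty for $j\ge1$. For $j,s\ge1$, let $X(j,s)$ be the exchange,
at fugacities $(\lambda_j,\lambda_{j-1})$, of fresh independent copies of
$X(j,s-1)$ and $X(j-1,s-1)$.

Let $D_{j,s}$ be the relative entropy of $X(j,s)$ with respect to
$\mu_{\lambda_j}$. Then $D_{0,s}=0$, and
$D_{j,0}=-\log\mu_{\lambda_j}(\emptyset)\le D$ for $j\ge1$. By
Theorem~\ref{thm:contraction},
\[
  D_{j,s}\le\tfrac56\,(D_{j,s-1}+D_{j-1,s-1}).
\]
Since $\frac56(1+\frac1{10})=\frac{11}{12}$, induction gives
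$D_{j,s}\le D\,10^j(11/12)^s$. Hence $D_{L,t}\le\delta^2$, and Pinsker's
inequality applies. A node of the recursion is specified by a binary word of
length at most $t$ with at most $L$ ones. This gives both size bounds.
\end{proof}

Cooling by a polynomial factor is therefore cheap. That suffices for the Ising
model, but not for Theorem~\ref{thm:dimer}. For example, join two unit-weight
triangles by an edge of weight $\eta$, and put $R_{uv}=\PM(G-u-v)/\PM(G)$. For
$u,u'$ in one triangle and $v,v'$ in the other,
\[
  w_{uu'}\,w_{vv'}\,R_{uv}\,R_{u'v'}=\eta^{-2},
\]
and this product is invariant under vertex rescaling. When $\eta$ is
exponentially small, no rescaling makes both the weights and the hole ratios
polynomial. Such odd sets, or \emph{blossoms}, can be nested to polynomial
depth. They also obstruct the Markov chain of \citet{jsv2004}; see
\citet{svw2018}.

We handle them in two stages. First, the given counts let us add weak edges
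between all pairs of vertices, so that the logarithm of each rescaled weight is
within $O(\ell)$ of minus a tree distance. Second, we raise the fugacity by a
polynomial factor, measured from a centroid of the tree. The branches then
decouple. A parity path turns the holes in each branch back into a perfect
matching problem of the same kind, on a tree of half the size. Altogether
$O(\ell)$ successive coolings suffice.

\section{Ferromagnets on every graph and the second main theorem}
\label{sec:ising}

Let $H$ be a graph with $m$ edges and parameters $x_e=\tanh J_e\in(0,1)$. The
zero-field Ising law is
\[
  P_H(\sigma)=\frac1{\mathcal Z(H)}\prod_{uv\in E(H)}(1+x_{uv}\sigma_u\sigma_v).
\]
Nonnegative fields are included by adding a ghost vertex, joined to each vertex
with coupling equal to its field. One multiplies all sampled spins by the ghost
spin, and divides the partition function by two.

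\begin{theorem}[Second main theorem: ferromagnets in $\RNC$]\label{thm:ising}
For every $H$ and all rational $x_e\in(0,1)$, the law $P_H$ can be sampled with
error $\eps$ in time $O(\log^2(N/\eps))$ on $(N/\eps)^{O(1)}$ processors. With
the same resources, $\mathcal Z(H)$ can be estimated within a factor $1\pm\eps$
with probability at least $3/4$.
\end{theorem}

\begin{proof}
Assume $m\ge1$. Expanding the product shows that, for every vertex set $T$,
\begin{equation}\label{eq:high-temp}
  \frac{\sum_{\partial F=T}x^F}{\sum_{\partial F=\emptyset}x^F}
  =\bE_{P_H}\prod_{v\in T}\sigma_v\in[0,1].
\end{equation}

\emph{Hole ratios.} Let $\Gamma=\Gamma(H)$, which has $n=6m$ vertices and weights
at most $1$. Fix any set $S$ of its vertices. Given a perfect matching of
$\Gamma-S$, let $F$ consist of the edges of $H$ whose two terminals both survive
and are matched into paths. A terminal whose mate is deleted must be matched
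into its path. Thus $S$ and $F$ determine which terminals are matched into
paths, and by Lemma~\ref{lem:path} they determine the matching. Its weight is at
most $x^F$. Counting the vertices of each path modulo $2$ shows that
$\partial F$ depends only on $S$. By \eqref{eq:bijection} and
\eqref{eq:high-temp},
\[
  \PM(\Gamma-S)\le\PM(\Gamma).
\]
At $\lambda=1/n$, a sample from $\mu_\lambda$ is therefore perfect with
probability at least $(1+1/n)^{-n}>1/3$.

\emph{Sampling an even subgraph.} Take the least $L$ with $\rho^L\lambda\ge n$,
so $L=O(\log n)$. Lemma~\ref{lem:light}, applied to the set of all edges, samples
$\mu_{\rho^L\lambda}$. Corollary~\ref{cor:cooling} then samples $\mu_\lambda$,
and a rejection step keeps a perfect matching. Here $D=n^{O(1)}$, so we may take
$t=O(\log(N/\eps))$. The trees have $(N/\eps)^{O(1)}$ nodes. Using
$O(\log(N/\eps))$ trials per rejection step and bits per coin makes the total
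error at most $\eps/2$. By \eqref{eq:bijection} we obtain an even subgraph $F$
with law proportional to $x^F$.

\emph{Passing to spins.} We use the couplings of \citet{gj2009} and
\citet{es1988}. Add each $e\notin F$ independently with probability $x_e$, and
call the result $C$. If $(V(H),C)$ has $c(C)$ components, it has
$2^{|C|-|V(H)|+c(C)}$ even subgraphs. So the law of $C$ is proportional to
\[
  2^{c(C)}\prod_{e\in C}2x_e\prod_{e\notin C}(1-x_e).
\]
Give the components independent uniform signs. The resulting law is proportional
to $\prod_{uv}(1-x_{uv}+2x_{uv}\mathbf 1_{\{\sigma_u=\sigma_v\}})$, and so equals
$P_H$. The $t$ levels of exchanges and the computation of components take time
$O(\log^2(N/\eps))$.

\emph{Counting.} Let $H_i$ consist of all vertices and the first $i$ edges. Then
$\mathcal Z(H_0)=2^{|V(H)|}$. If the $i$th edge is $uv$, \eqref{eq:high-temp}
gives
\[
  \mathcal Z(H_i)/\mathcal Z(H_{i-1})
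  =\bE_{P_{H_{i-1}}}[1+x_{uv}\sigma_u\sigma_v]\in[1,2].
\]
Estimate all $m$ means in parallel, each from $O(m^3/\eps^2)$ samples of error
$\eps/(16m)$. By Chebyshev's inequality, with probability at least $3/4$ all
estimates are within $\eps/(4m)$. Their product then has relative error at most
$\eps$.
\end{proof}

\section{Discussion}

The samplers do not commit to one block of positions after another. They
recombine complete configurations along the components on which two of them
disagree. A rigid correlation moves as one piece however long it is, so no
total-correlation cost is paid for splitting it.

Several ingredients have earlier sources. Switching along alternating paths
underlies \citet{hl1972} and the sequential theory of
\citet{js1989,jsv2004}; see \citet{miaoyin2026} for recent fast samplers of
matchings. Recombining a population of matchings along these paths was
introduced by \citet{rsw1992}, and entropy methods for recombination were
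developed by \citet{cs2018}. Our proof of Theorem~\ref{thm:contraction} uses the
special-function method of \citet{burkholder1984}. The tree in
Appendix~\ref{app:dimer} is a positive-temperature analogue of the construction
of blossoms from one-hole optima by \citet{cgs2015}. The sequential algorithm of
\citet{openai2026} must also overcome blossoms, and we claim no priority for the
switching inequality in Lemma~\ref{lem:three}.

\paragraph{Limitations.}
Theorem~\ref{thm:dimer} falls short of $\RNC$: each level of its recursion
consumes at least polynomially many samples from the level below. We leave open
whether planar perfect matchings can be sampled in polylogarithmic time with
polynomial work. For general graphs we do not show how to obtain the required
counts in parallel. The processor exponent in Theorem~\ref{thm:ising} is very
large. Finally, the algorithms use the explicit weights of the field. They are
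not unmasking schedules for a trained denoiser.

\section{Conclusion}

Planar dimers, zero-field planar spin glasses, and ferromagnets on arbitrary
graphs can all be generated in polylogarithmically many rounds. For these fields,
criticality and frustration do not force polynomial sequential depth. The
square-root budget that motivated this work is a limit on factorized updates,
and other parallel updates can avoid it.

\appendix

\section{Proofs for the first main theorem}\label{app:dimer}

We convert the input into a tree instance, reduce a tree instance to smaller
ones, and then add up the costs.

\begin{definition}[Tree instance]
A \emph{$K$-tree instance} is a weighted complete graph on an even number $n\ge2$
of vertices, each placed at a node of a tree $T$. Several vertices may share a
node. The tree has $m$ nodes and nonnegative integer edge lengths, with distance
$d$. We require
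\begin{equation}\label{eq:tree}
  (nm^2)^2\le K,
  \qquad
  K^{-4}\le w_{uv}\,2^{d(u,v)}\le K^4
  \quad\text{for all }u\ne v.
\end{equation}
\end{definition}

\subsection{A three-hole inequality}

Let $G^+$ be a weighted graph of odd order such that $f(v):=\PM(G^+-v)>0$ for all
$v$. Define the symmetric function
\[
  h(u,v,x)=\frac{\PM(G^+-u-v-x)}{f(u)f(v)f(x)}
\]
for distinct $u,v,x$, and set $h=0$ otherwise.

\begin{lemma}[Three holes]\label{lem:three}
For every path $P$ from $u$ to $v$ and every vertex $x$,
\[
  h(u,v,x)\le\sum_{yz\in P}\frac{2}{f(y)w_{yz}f(z)}.
\]
\end{lemma}

\begin{proof}
We first show that, for every $y$,
\begin{equation}\label{eq:tetra}
  h(u,v,x)\le h(y,v,x)+h(u,y,x)+h(u,v,y).
\end{equation}
This is trivial unless the four vertices are distinct. In that case superimpose
perfect matchings of $G^+-u-v-x$ and $G^+-y$. The alternating path from $y$ ends
at one of $u,v,x$. Swapping its edges between the matchings interchanges the
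hole $y$ with that endpoint. The swap is injective and preserves the product of
weights. Dividing the resulting inequality by $f(u)f(v)f(x)f(y)$ gives
\eqref{eq:tetra}.

If $uy$ is an edge and $z\notin\{u,y\}$, then $w_{uy}\PM(G^+-u-y-z)\le f(z)$. So
$h(u,y,z)\le1/(f(u)w_{uy}f(y))$ for every $z$. Taking $y$ to be the second vertex
of $P$ in \eqref{eq:tetra}, we obtain
\[
  h(u,v,x)\le h(y,v,x)+\frac2{f(u)w_{uy}f(y)}.
\]
Iterate along $P$, ending with $h(v,v,x)=0$.
\end{proof}

\subsection{From crude counts to a tree instance}

\begin{proposition}[Tree completion]\label{prop:completion}
From the input of Theorem~\ref{thm:dimer}, one can compute in time $\ell^{O(1)}$,
on $2^{O(\ell)}$ processors, a $K$-tree instance on $V$ with $\log K=O(\ell)$
whose dimer law is within $\eps/2$ of $\pi_G$.
\end{proposition}

\begin{proof}
Let $n=|V|$, and assume that $1/\eps$ is an integer. Form $G^+$ by adding a vertex
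$o$, joined to all of $V$ with weight $1$. Then $\PM(G^+-v)$ is the number $f(v)$
of Theorem~\ref{thm:dimer} for $v\in V$, and $f(o)=\PM(G)$. These numbers are
positive because $G$ has a perfect matching. Let $\tilde f$ denote the given
estimates. For $u\ne v$ in $V$, put
\[
  B(u,v)=\max_{P}\ \min_{yz\in P}\ \tilde f(y)w_{yz}\tilde f(z),
  \qquad
  \omega_{uv}=\frac{B(u,v)}{\tilde f(u)\tilde f(v)},
\]
where $P$ ranges over paths from $u$ to $v$ in $G^+$. Then $B>0$ and
$w_{uv}\le\omega_{uv}$. The values $B(u,v)$ are found by repeated
$(\max,\min)$ matrix squaring.

\emph{The added edges are harmless.} Add $s\omega_{uv}$ to the weight of each
pair in $V$, and write $f_s,h_s$ for the resulting quantities. We have
$f_s\ge f\ge\tilde f/A$. Lemma~\ref{lem:three}, applied to an optimal path, which
has at most $n$ edges, gives $h_s(u,v,x)\le2nA^2/B(u,v)$. As long as $f_s\le2f$
at every vertex, it follows that
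\[
  \frac{d}{ds}\log f_s(x)
  =\sum_{\{u,v\}\subseteq V}\omega_{uv}f_s(u)f_s(v)\,h_s(u,v,x)
  \le\frac{n^2}2\cdot4A^2\cdot2nA^2=4n^3A^4.
\]
Put $\eta=\eps/(8n^3A^4)$. By continuity, $f_s\le e^{\eps/2}f<2f$ throughout
$0\le s\le\eta$. Taking $x=o$ shows that the weights $w+\eta\omega$ increase
$\PM(G)$ by a factor at most $e^{\eps/2}$. No matching loses weight. So the new
dimer law is pointwise at least $e^{-\eps/2}\pi_G$, and is within $\eps/2$ of
$\pi_G$.

\emph{The tree.} Put $\beta(u,v)=\lfloor\log_4B(u,v)\rfloor$. Concatenating paths
gives $\beta(u,v)\ge\min\{\beta(u,x),\beta(x,v)\}$. Hence, for each value $j$ of
$\beta$, the condition ``$u=v$ or $\beta(u,v)\ge j$'' is an equivalence relation
on $V$. Take a node $(j,C)$ for each such $j$ and each class $C$. If $j'$ is the
next smaller value and $C'\supseteq C$ is its class, join $(j,C)$ to $(j',C')$
with length $j-j'$. The smallest value has one class, so this is a tree. It has
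$m\le n^3$ nodes.

Place each vertex at its class for the largest value $j_*$. Then
$d(u,v)=2(j_*-\beta(u,v))$. The vertex rescaling
\[
  w'_{uv}=4^{-j_*}\tilde f(u)\tilde f(v)(w_{uv}+\eta\omega_{uv})
\]
satisfies $\eta B(u,v)\le4^{j_*}w'_{uv}\le2B(u,v)$. Therefore
$\eta\le w'_{uv}2^{d(u,v)}\le8$. Take $K=\max\{(nm^2)^2,1/\eta\}$.
\end{proof}

\subsection{Splitting at a centroid}

\begin{proposition}[One level of the recursion]\label{prop:level}
Sampling the dimer law of a $K$-tree instance with $m$ nodes reduces to sampling
$K$-tree instances with at most $m/2$ nodes. The reduction consists of four
nested rejection steps and one cooling with $L=O(\log K)$. The smaller instances
do not depend on any random choice.
\end{proposition}

\begin{proof}
By \eqref{eq:tree}, $n^2\le K$ and $K\ge4$. We use the following observation
twice. On at most $n$ vertices, suppose all pairs have weight at least $K^{-4}$,
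and let $\lambda=K^{-3}$. Two given vertices $u,v$ are both holes with
probability at most $\lambda^2/w_{uv}\le K^{-2}$. Consequently,
\begin{equation}\label{eq:few}
  \mu_\lambda(\text{at most one hole})\ge1/2.
\end{equation}

Choose a node $c$ such that each component $T_i$ of $T-c$ has at most $m/2$
nodes. Let $V_i$ be the set of vertices placed in $T_i$, and ignore empty $V_i$.
For any node $z$, define the vertex rescaling
\[
  w^{z}_{uv}=w_{uv}\,2^{d(u,z)+d(v,z)}.
\]
The triangle inequality gives $w^z_{uv}\ge K^{-4}$ for every pair.

\emph{Step 1: allow holes and cool.} Work with the weights $w^c$. Since $n$ is
even, \eqref{eq:few} shows that one rejection step obtains the dimer law from
$\mu_{K^{-3}}$. Let $L$ be least with $\Lambda:=\rho^LK^{-3}\ge K^3$. Then
$L=O(\log K)$ and $\Lambda\le2K^3$. By Corollary~\ref{cor:cooling}, it suffices to
sample $\mu_\Lambda$.

\emph{Step 2: separate the branches.} Let $F$ consist of the pairs not contained
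in a single $V_i$. For such a pair the tree path passes through $c$, so
$w^c_{uv}\le K^4$. Their total weight is at most $n^2K^4/2\le\Lambda^2/2$. By
Lemma~\ref{lem:light}, it suffices to sample $\mu_\Lambda$ with $F$ deleted. The
vertices placed at $c$ are now holes, and the matchings on the sets $V_i$ are
independent. If $m=1$, nothing remains to be sampled. Otherwise we treat each
$V_i$ separately, with its own rejection steps.

\emph{Step 3: move into a branch.} Let $c_i$ be the neighbor of $c$ in $T_i$. The
required law on $V_i$ equals $\mu_{\lambda_i}$ for the weights $w^{c_i}$, where
$\lambda_i=2^{-d(c,c_i)}\Lambda$. Put $\lambda_i'=\max\{\lambda_i,K^{-3}\}$. Draw a
sample from $\mu_{\lambda_i'}$. If it has $j$ holes, accept it with probability
$(\lambda_i/\lambda_i')^{2\lfloor j/2\rfloor}$. The parity of $j$ is fixed, so the
accepted law is $\mu_{\lambda_i}$. The trial always accepts if
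$\lambda_i'=\lambda_i$. Otherwise it accepts with probability at least $1/2$, by
\eqref{eq:few}.

\emph{Step 4: return to perfect matchings.} Add a parity path with terminal set
$V_i$ and with $q\equiv|V_i|\pmod2$. Give its attachment edges weight
$\lambda_i'$, keep the weights $w^{c_i}$ on $V_i$, and call the graph $G_i$. By
Lemma~\ref{lem:path}, each matching of $V_i$ extends uniquely to a perfect
matching of $G_i$ by edges of the gadget. Thus $\PM(G_i)=Z_{\lambda_i'}(V_i)$, and
the restriction of $\pi_{G_i}$ to $V_i$ is $\mu_{\lambda_i'}$.

Form $G_i'$ by adding an extra weight $K^{-4}$ to every pair that contains a path
vertex. These pairs now have weights in $[K^{-4},K^4]$. Place all path vertices
at $c_i$, and rescale each $u\in V_i$ by $2^{-d(u,c_i)}$. This restores the
original weights inside $V_i$, and gives the second condition of \eqref{eq:tree}
for all other pairs. The number of vertices is even and at most
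$3|V_i|+1\le4n$, while the tree has at most $m/2$ nodes. So the first condition
is preserved too. Hence $G_i'$, rescaled, is a $K$-tree instance on $T_i$.

Accept a sample from $\pi_{G_i'}$ with probability equal to the ratio of its
weight in $G_i$ to its weight in $G_i'$. The accepted law is $\pi_{G_i}$, and the
acceptance probability is $\PM(G_i)/\PM(G_i')$. To bound it, expand $\PM(G_i')$
according to the matching $Q$ of pairs that use the extra weight. The set
$U=V(Q)\cap V_i$ has at most $|Q|$ elements. Lemmas~\ref{lem:path}
and~\ref{lem:ratio} give
\[
  \PM(G_i-V(Q))\le Z_{\lambda_i'}(V_i\setminus U)\le K^{3|Q|}\PM(G_i).
\]
A $K$-tree instance has at most $K/2$ pairs of vertices. Therefore
\[
  \frac{\PM(G_i')}{\PM(G_i)}\le\sum_QK^{-|Q|}\le(1+1/K)^{K/2}<2.
  \qedhere
\]
\end{proof}

\subsection{Deduction of the first main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:dimer}]
Apply Proposition~\ref{prop:completion}, and then Proposition~\ref{prop:level}
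recursively. There are $O(\ell)$ levels, all with the same $K$. We first compute
all the instances from the top down. This needs only tree distances, centroids,
and arithmetic on numbers of $(N+\ell)^{O(1)}$ bits, and takes time
$\ell^{O(1)}$. In every cooling, $L=O(\ell)$ and $\log D=O(\ell)$.

Let $k=C\ell^3$ for a large integer constant $C$. Use $k$ trials in each rejection
step, $k$ bits for each coin, and $\delta=2^{-k}$ in each cooling. We may then
take $t=O(k)$. One call makes at most
\[
  k^4K(t+1)^{L+1}=\exp(O(\ell\log k))
\]
recursive calls. They are independent and run simultaneously. The whole
computation therefore has $\exp(O(\ell^2\log k))$ operations, and it takes time
$\ell^{O(1)}$ per level.

With exact inputs, each rejection step, cooling, or coin has error at most
$(2/3)^k$. The total error is at most $\exp(O(\ell^2\log k))(2/3)^k$, which is
below $\eps/2$ for large $C$. Proposition~\ref{prop:completion} contributes the
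other $\eps/2$.
\end{proof}

\section{Proof of the auxiliary contraction theorem}\label{app:contraction}

Put $p=6/5$. Let $(X,Y)\sim\mu_a\otimes\mu_b$ and $W=X+Y$. We prove that every
positive function $g$ on matchings satisfies
\begin{equation}\label{eq:dual}
  \bE\exp\bigl(p\,\bE[\log g(X)\mid W]\bigr)\le(\bE g(X))^p.
\end{equation}
The idea is to reveal one component of $W$ edge by edge, while hiding which
matching is which. The posterior probability of the hidden choice stays close to
$1/2$, however long the component is. A suitable function of the posterior
quantities is then a supermartingale.

\subsection{A separately concave function}

Let $I=[0.499,0.501]$. For $\alpha=\frac12+s\in I$, define
\[
  c_\pm=\tfrac14\pm3s-500s^2,\qquad c_0=\tfrac12+1000s^2,
  \qquad(\theta_-,\theta_0,\theta_+)=(\tfrac25,\tfrac35,\tfrac45),
\]
and for $x,y>0$ put
\[
  \Phi(\alpha,x,y)=\sum_{j\in\{-,0,+\}}c_j(\alpha)\,x^{\theta_j}y^{p-\theta_j}.
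\]

\begin{lemma}\label{lem:bellman}
The function $\Phi$ has the following properties.
\begin{enumerate}
\item $\Phi(\alpha,x,x)=x^p$ and $\Phi(\alpha,x,y)=\Phi(1-\alpha,y,x)$.
\item $\Phi(\alpha,x,y)\ge x^{p\alpha}y^{p(1-\alpha)}$.
\item For fixed $y$, the map $(\alpha,z)\mapsto\Phi(\alpha,z/\alpha,y)$ is concave
on $I\times(0,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $I$ we have $0.24\le c_\pm\le0.26$ and $|c_\pm'|\le4$. Moreover,
\begin{equation}\label{eq:moments}
  \sum_jc_j=1,\qquad\sum_jc_j\theta_j=p\alpha.
\end{equation}
Part 1 is immediate, and part 2 is the weighted arithmetic--geometric mean
inequality.

For part 3, homogeneity lets us take $y=1$. Put $r=\log(z/\alpha)$ and
$F(\alpha,r)=\sum_jc_j(\alpha)e^{\theta_jr}$. Move along a line in the
$(\alpha,z)$ plane at constant velocity, and set $\xi=\dot\alpha/\alpha$ and
$\zeta=\dot r$. Then $\ddot r=-(\zeta+\xi)^2+\xi^2$. The second derivative of $F$
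along the line is
\[
  -P\zeta^2+2Q\zeta\xi-R\xi^2,
\]
where $P=F_r-F_{rr}$, $Q=\alpha F_{\alpha r}-F_r$, and
$R=-\alpha^2F_{\alpha\alpha}$. Write $\tau=e^{r/10}$, so that
$e^{\theta_0r}=\tau^6$ and $e^{\theta_\pm r}=\tau^{6\pm2}$. Then
\begin{align*}
  P&=\sum_jc_j\theta_j(1-\theta_j)e^{\theta_jr}
     \ge0.038\,\tau^6(\tau^2+\tau^{-2}),\\
  R&=1000\alpha^2\tau^6(\tau-\tau^{-1})^2
     \ge249\,\tau^6(\tau-\tau^{-1})^2.
\end{align*}
Next, $Q=\sum_jd_je^{\theta_jr}$ with $d_j=\theta_j(\alpha c_j'-c_j)$. By
\eqref{eq:moments}, $\sum_jd_j=0$. Hence
\[
  Q=\tau^6(\tau-\tau^{-1})(d_+\tau-d_-\tau^{-1}).
\]
Since $|d_\pm|\le2.3\,\theta_\pm$, we have $d_+^2+d_-^2<5$. The Cauchy--Schwarz
inequality gives
\[
  Q^2\le5\,\tau^{12}(\tau-\tau^{-1})^2(\tau^2+\tau^{-2})\le PR,
\]
because $0.038\cdot249>5$. The second derivative is therefore nonpositive.
\end{proof}

\subsection{Exploring one component}

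Toss a fair coin, independently of $(X,Y)$. On heads, color $X$ red and $Y$ blue.
On tails, reverse the colors. The coin is not revealed.

A \emph{query} reveals the partner of a given vertex in a given color, or reveals
that the vertex is a hole in that color. The vertex and its partner, if any,
become \emph{settled} in that color. Order the vertices, and query the first one
in red. While some vertex is settled in exactly one color, query the first such
vertex in the other color.

Let $\mathcal F_k$ be the information after $k$ queries. Let $S_R,S_B$ be the
settled sets, and let $h_R,h_B$ count the revealed holes of each color. Put
\[
  \alpha_k=\bP(\text{heads}\mid\mathcal F_k),\qquad
  x_k=\bE[g(X)\mid\mathcal F_k,\text{heads}],\qquad
  y_k=\bE[g(X)\mid\mathcal F_k,\text{tails}].
\]

\begin{lemma}\label{lem:explore}
At all times $\alpha_k\in I$, and $\Phi(\alpha_k,x_k,y_k)$ is a supermartingale.
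\end{lemma}

\begin{proof}
After the first query, $|S_R\triangle S_B|+h_R+h_B=2$. Each later query removes
the queried vertex from $S_R\triangle S_B$. It then either reveals a hole or
changes the membership of one partner. So this sum never exceeds $2$.

A given sequence of answers is the intersection of an event about the red
matching and an event about the blue matching. Under $\mu_\lambda$, the red event
has probability
\[
  w(\text{revealed red edges})\,\lambda^{h_R}\,
  Z_\lambda(V\setminus S_R)/Z_\lambda(V),
\]
and likewise for blue. Therefore
\[
  \frac{\alpha_k}{1-\alpha_k}
  =\Bigl(\frac ab\Bigr)^{h_R-h_B}
   \frac{Z_a(V\setminus S_R)}{Z_a(V\setminus S_B)}
   \cdot\frac{Z_b(V\setminus S_B)}{Z_b(V\setminus S_R)}.
\]
Apply Lemma~\ref{lem:ratio} once for each vertex of $S_R\triangle S_B$. The odds
lie in $[\rho^{-2},\rho^2]$, and so $\alpha_k\in I$.

The same product structure shows that $x_k$ depends only on the red answers, and
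$y_k$ only on the blue answers. Also, $\alpha_k$ and
$\alpha_kx_k=\bE[g(X)\mathbf 1_{\text{heads}}\mid\mathcal F_k]$ are martingales.
At a red query $y_k$ does not change, so Lemma~\ref{lem:bellman}(3) and Jensen's
inequality give the supermartingale inequality. At a blue query $x_k$ does not
change. The same argument applies to $1-\alpha_k$ and $(1-\alpha_k)y_k$, by the
symmetry in Lemma~\ref{lem:bellman}(1).
\end{proof}

\subsection{Induction and duality}

\begin{proof}[Proof of Theorem~\ref{thm:contraction}]
We prove \eqref{eq:dual} by induction on $|V|$. The empty graph is trivial. Run
the exploration until it stops, and write $\mathcal F,\alpha,x,y$ for the final
values. Both settled sets now equal a nonempty set $S$, which carries revealed
matchings $M_R$ and $M_B$.

Given $\mathcal F$, the restrictions $(X^\circ,Y^\circ)$ to $V\setminus S$ have
law $\mu_a\otimes\mu_b$ on $G-S$, whatever the coin shows. In particular they are
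conditionally independent of the coin. Put $W^\circ=X^\circ+Y^\circ$ and
\[
  \varphi_R=\bE[\log g(M_R\cup X^\circ)\mid\mathcal F,W^\circ],\qquad
  \varphi_B=\bE[\log g(M_B\cup X^\circ)\mid\mathcal F,W^\circ].
\]
Then $\bE[\log g(X)\mid\mathcal F,W^\circ]=\alpha\varphi_R+(1-\alpha)\varphi_B$.
The induction hypothesis on $G-S$ gives
\[
  \bE[e^{p\varphi_R}\mid\mathcal F]\le x^p,\qquad
  \bE[e^{p\varphi_B}\mid\mathcal F]\le y^p.
\]
The pair $(\mathcal F,W^\circ)$ determines $W$. We apply Jensen's inequality,
H\"older's inequality, Lemma~\ref{lem:bellman}(2), and Lemma~\ref{lem:explore},
in that order:
\begin{align*}
  \bE\exp\bigl(p\,\bE[\log g(X)\mid W]\bigr)
  &\le\bE\,e^{p\alpha\varphi_R+p(1-\alpha)\varphi_B}
   \le\bE\bigl[x^{p\alpha}y^{p(1-\alpha)}\bigr]\\
  &\le\bE\,\Phi(\alpha,x,y)
   \le\Phi\bigl(\tfrac12,\bE g(X),\bE g(X)\bigr)=(\bE g(X))^p.
\end{align*}
This proves \eqref{eq:dual}.

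Finally, put $\varphi(W)=\bE[\log g(X)\mid W]$. By the definition of the
exchange, $\bE_\nu\log g=\bE_\Pi\varphi(W)$. The variational formula for relative
entropy and \eqref{eq:dual} give
\[
  p\,\bE_\nu\log g
  \le\KL(\Pi\,\|\,\mu_a\otimes\mu_b)+p\log\bE_{\mu_a}g.
\]
The supremum of $\bE_\nu\log g-\log\bE_{\mu_a}g$ over positive $g$ is
$\KL(\nu\,\|\,\mu_a)$. Since $1/p=5/6$, the theorem follows.
\end{proof}

\end{document}
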